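# Tight rates for logistic regression when no ray is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite data set, gradient descent follows a ray and has excess risk $\widetilde O(1/t)$ for both the logistic and the exponential loss (Ji and Telgarsky, 2018). This paper determines what remains of that guarantee when the constants may not depend on the sample size. The ray gives way to $k$ nested directions. If each has a constant soft margin and $k\ge2$, the worst-case rate for the risk and for the offset is $\Theta(t^{-1/(2^{k+1}-1)})$ with the logistic loss. With the exponential loss it is $\Theta(1/\ln\cdots\ln t)$, with $k-1$ logarithms. Both rates are attained by $k$ line segments and two points. Even with exact derivatives of any fixed order, every deterministic method needs a number of queries that is exponential in $k$ for the logistic loss, and a tower of exponentials for the exponential loss.

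## 1 Introduction

Let $\mu$ be the distribution of a signed example $z=yx$ in the unit ball of $\mathbb R^d$. Its risk is

$$\mathcal R(w):=\int\ell(-\langle w,z\rangle)\,d\mu(z),\qquad\text{where }\ell\text{ is }\ \ell_{\log}(r):=\ln(1+e^r)\ \text{ or }\ \ell_{\exp}(r):=e^r .$$

Gradient descent starts at $w_0=0$ and sets $w_{i+1}:=w_i-\eta_i\nabla\mathcal R(w_i)$.

For finite data, Ji and Telgarsky (2018) split the examples into a separable part and a strongly convex part spanning a subspace $S$. The first part gives a direction $\bar u$ and the second an offset $\bar v\in S$. The ray $\bar v+r\bar u$ minimizes the risk. With unit steps and either loss, the excess risk is $O(\ln(t)^2/t)$.

The hidden constant involves the smallest margin in the separable part, which may vanish as the sample grows. The usual remedy is a *soft margin*: the fraction of examples with margin below $\delta$ is $O(\delta)$. One might hope that this gives some fixed polynomial rate, shared by the two losses.

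The obstacle is the ray itself. Suppose $u_2$ separates some examples and is orthogonal to the rest, and $u_1$ separates the rest. On finite data, $ru_2+u_1$ separates everything for large $r$. On a continuum, no $r$ need suffice. The number $k$ of nested directions, called the *depth* here, then decides the rate.

**Theorem 1.1** (Simplification of Theorems 3.1, 4.1 and 5.1). *Fix $k\ge2$. Consider distributions of depth $k$, soft margin $1/5$ and offset norm at most $2$ (Definition 2.1). Let $\eta_i=1$, let $t$ be large, and let $\epsilon$ be small.*

1. ***(Risk.)*** *The worst-case excess risk of $w_t$ is*
$$\Theta\big(t^{-1/(2^{k+1}-1)}\big)\ \text{ for }\ell_{\log},\qquad\Theta\big(1/\ln^{(k-1)}t\big)\ \text{ for }\ell_{\exp}.$$
*On data sets of size $n\ge4k/\epsilon$, with $n$ divisible by $k+3$, the worst-case number of steps to reach excess logistic risk $\epsilon$ is*
$$\Theta\Big(\frac1\epsilon\prod_{i=0}^{k-1}\min\{n,\epsilon^{-2^i}\}^2\Big).$$

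2. ***(Parameters.)*** *The offset error $|\Pi_Sw_t-\bar v|$ obeys the same two rates, with a constant depending on the distribution. One distribution attains them, and on it the iterates leave every ray.*

3. ***(Other algorithms.)*** *Let $d=k+2$. Set $L:=2^k\ln(1/\epsilon)$ for $\ell_{\log}$ and $L:=\exp^{(k-2)}(\Theta(1/\epsilon))$ for $\ell_{\exp}$. To reach excess risk $\epsilon$, a deterministic algorithm with exact values, gradients and Hessians needs $\Omega(L/\ln L)$ queries, and $O(dL)$ queries suffice.*

Thus no bound that is uniform in the sample size has a dimension-free exponent, or treats the two losses alike. The slow logistic rate also occurs for independent sparse features labeled by a noiseless decision list (Corollary 3.6).

The remaining sections proceed as follows.

**Problem structure (Section 2).** Three examples lead to the definition of depth. Every finite mixture of log-concave distributions has depth at most $d$ with a positive soft margin.

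**Risk convergence (Section 3).** Each level squares the norm of a near-minimizer under $\ell_{\log}$, and exponentiates it under $\ell_{\exp}$. Matching bounds on this norm give matching bounds on the time.

**Parameter convergence (Section 4).** The same bounds locate the individual coordinates of $w_t$, and from these the error in the offset.

**Query complexity (Section 5).** The risk is analytic, so an adversary cannot edit it in one region and leave it unchanged elsewhere. The lower bounds instead use perturbations of $\mu$ that are exactly invisible to all past queries.

**Related work (Section 6).** The last section compares these results with earlier ones and credits the tools used.

### 1.1 Notation

Write $|\cdot|$ for the Euclidean norm, $w[j]$ for a coordinate, and $\Pi_S$ for orthogonal projection onto $S$. The excess risk is $\mathcal E(w):=\mathcal R(w)-\inf\mathcal R$. Step sizes satisfy $0<\eta_i\le1$, and $T:=\sum_{i<t}\eta_i$. The symbols $\exp^{(j)}$ and $\ln^{(j)}$ denote $j$-fold iterates.

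A distribution has *size $n$* if it is uniform on a list of $n$ points. Size $n=\infty$ imposes no restriction. Let $\sigma_m$ be uniform on $\{1/m,2/m,\dots,1\}$, and let $\sigma_\infty$ be uniform on $(0,1]$.

Both losses satisfy $0<\ell',\ell''\le\ell\le\exp$, $\ \ell(r)\ge r$, $\ \ell(0)\ge\ln2$ and $\ell'(0)\ge1/2$. In particular,

$$\mathcal R(0)\le1,\qquad|\nabla\mathcal R|\le\mathcal R,\qquad0\preceq\nabla^2\mathcal R\preceq\mathcal R\cdot I .$$

## 2 Problem structure

The first two examples are informal and ignore normalization.

**One segment.** Let $z=se_1$ with $s\sim\sigma_\infty$. The data is separable but its margin is zero. The risk is of order $1/w[1]$, so risk $\epsilon$ requires $w[1]\gtrsim1/\epsilon$.

**Two segments.** Add the segment $z=se_2-e_1$. A fraction $w[1]/w[2]$ of it is misclassified, typically by an amount of order $w[1]$. Logistic risk $\epsilon$ therefore requires $w[2]\gtrsim w[1]^2/\epsilon$. Exponential risk $\epsilon$ requires $w[2]\gtrsim e^{w[1]}/\epsilon$. No ray meets these requirements as $\epsilon\to0$.

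**The chain.** Let $K:=k+3$, let $m\in\mathbb N\cup\{\infty\}$, and give $\mathbb R^{k+1}$ the basis $e_0,\dots,e_k$. The *chain* $\mu_{k,m}$ is the uniform mixture of the $K$ components

$$\frac{e_0}2,\qquad\frac{e_0}2,\qquad-\frac{e_0}2,\qquad\frac{se_j-e_{j-1}}2\ \text{ with }s\sim\sigma_m\quad(j=1,\dots,k).$$

It has size $n=Km$. The points on the $e_0$ axis form its strongly convex part.

To describe the general case, take orthonormal vectors $u_1,\dots,u_k$. Let $Z_j$ be the set of $z$ for which $j$ is the largest index with $\langle u_j,z\rangle\ne0$. Let $Z_0$ be the set of $z$ orthogonal to every $u_j$. Define $\mathcal R_j(w):=\int_{Z_j}\ell(-\langle w,z\rangle)\,d\mu$.

**Definition 2.1.** Let $\gamma\in(0,1]$ and $B\ge0$. A distribution $\mu$ lies in $\mathcal P(k,\gamma,B)$, and is said to have *depth* $k$ and *soft margin* $\gamma$, if some orthonormal $u_1,\dots,u_k$ satisfy the following.

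- For all $1\le j\le k$ and $\delta\ge0$, $\ \mu\{z\in Z_j:\langle u_j,z\rangle\le\delta\}\le\delta/\gamma$.
- The function $\mathcal R_0$ has a minimizer of norm at most $B$.

A finite data set whose separable part has hard margin $\gamma$ lies in $\mathcal P(1,\gamma,|\bar v|)$. The chain lies in $\mathcal P(k,1,2)$ for every $m$, with $u_j=e_j$. Its offset is $(2\ln2)e_0$ for $\ell_{\log}$ and $(\ln2)e_0$ for $\ell_{\exp}$.

**Theorem 2.2.**

1. ***(Existence.)*** *Every finite mixture of log-concave distributions on the unit ball of $\mathbb R^d$ lies in some $\mathcal P(k,\gamma,B)$ with $0\le k\le d$.*

2. ***(Offset.)*** *Let $\mu\in\mathcal P(k,\gamma,B)$, and let $S$ be the span of the support of $\mu$ restricted to $Z_0$. Then $\mathcal R_0$ has a unique minimizer $\bar v$ in $S$, and $|\bar v|\le B$. It is $\lambda$-strongly convex on $\{v\in S:\mathcal R_0(v)\le1\}$ for some $\lambda>0$. Moreover,*
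$$\mathcal E(w)=\big(\mathcal R_0(w)-\mathcal R_0(\bar v)\big)+\sum_{j=1}^k\mathcal R_j(w).\tag{1}$$

## 3 Risk convergence

For $\epsilon\in(0,1]$ and a size $n$, define

$$N_j(\epsilon):=\prod_{i=0}^{j-1}\min\{n,\epsilon^{-2^i}\}.$$

Equivalently, $N_0=1$ and $N_j=N_{j-1}\min\{n,N_{j-1}/\epsilon\}$. When $n=\infty$, this is $N_j=\epsilon^{1-2^j}$. In this section, $c$ and $C$ are positive constants depending only on $k,\gamma,B$.

**Theorem 3.1.** *Let $k\ge1$ for $\ell_{\log}$, and let $k\ge2$ and $n=\infty$ for $\ell_{\exp}$. Let $\epsilon\in(0,1]$ and $n\ge4k/\epsilon$.*

1. ***(Upper bound.)*** *If $\mu\in\mathcal P(k,\gamma,B)$ has size $n$, then $\mathcal E(w_t)\le\epsilon$ whenever*
$$T\ge CN_k(\epsilon)^2/\epsilon\quad(\ell_{\log}),\qquad T\ge\exp^{(k-1)}(C/\epsilon)\quad(\ell_{\exp}).$$

2. ***(Lower bound.)*** *If $\mu$ is the chain of size $n$ and $\epsilon\le c$, then $\mathcal E(w_t)\le\epsilon$ implies*
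$$T\ge cN_k(\epsilon)^2/\epsilon\quad(\ell_{\log}),\qquad T\ge\exp^{(k-1)}(c/\epsilon)\quad(\ell_{\exp}).$$

On a finite chain, the logistic risk thus passes through $k$ power laws, with exponents $\frac1{2^{k+1}-1},\dots,\frac17,\frac13$. It reaches order $1/n$ at $T=\Theta(n^{2k+1})$.

The hard margin of this chain is $\Theta(n^{-k})$. Indeed, margin $g$ forces $u[1]\ge2mg$ and $u[j]\ge m\,u[j-1]$, while $u[j]\propto(2m)^j$ attains this order. The bound of Ji and Telgarsky is therefore $\widetilde O(n^{2k}/\epsilon)$, and it meets Theorem 3.1 at the end of the last phase.

The proof has three ingredients:

1. inequalities relating time to norm (Lemma 3.2);
2. a near-minimizer of small norm (Lemma 3.3);
3. a proof that no much smaller near-minimizer exists on the chain (Lemmas 3.4 and 3.5).

The first ingredient is standard. Inequality (2) is the one used by Ji and Telgarsky (2018, Section 3).

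**Lemma 3.2.** *The risk is nonincreasing along the iterates. For any $w$, any $t\ge1$ and any $t_0\le t$,*

$$2T\big(\mathcal R(w_t)-\mathcal R(w)\big)\le|w|^2-|w_t-w|^2,\tag{2}$$

$$|w_t-w_{t_0}|^2\le2T\,\mathcal E(w_{t_0}),\qquad|\nabla\mathcal R(w_t)|^2\le2/T.\tag{3}$$

*In particular, $|w_t|\le2|w|$ whenever $\mathcal R(w)\le\mathcal R(w_t)$.*

The near-minimizer has the form $\bar v+\sum_jr_ju_j$, where each $r_j$ is just large enough to repair the damage done by the earlier terms.

**Lemma 3.3.** *Let $\mu\in\mathcal P(k,\gamma,B)$ have size $n\ge2k/\epsilon$, where $k\ge1$ and $\epsilon\in(0,1]$. There is a $w$ with $\mathcal E(w)\le\epsilon$ and*

$$|w|\le\min\Big\{CN_k(\epsilon),\Big(\frac{8k(B+1)}{\gamma\epsilon}\Big)^{2^k}\Big\}\quad(\ell_{\log}),\qquad|w|\le\exp^{(k-1)}\Big(\frac{8ke^{B+1}}{\gamma\epsilon}\Big)\quad(\ell_{\exp}).$$

The lower bound starts with a single segment.

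**Lemma 3.4.** *If $a>0$ and $\int\ell(a-sb)\,d\sigma_m(s)\le\delta<\ln2$, then $b>a$ and*

$$b\ge\frac a4\min\Big\{m,\frac{\ell(a/2)}\delta\Big\}.$$

*Proof.* If $b\le a$, the integrand is at least $\ln2$ throughout. Hence $b>a$. Put $s_0:=a/(2b)$. If $s_0<1/m$, then $b>ma/2$. Otherwise $(0,s_0]$ has measure at least $s_0/2$, and the integrand is at least $\ell(a/2)$ there. This gives $\delta\ge a\,\ell(a/2)/(4b)$. ∎

**Lemma 3.5.** *On the chain, suppose $\mathcal E(w)\le\epsilon\le1/(100K)$, and put $a_j:=w[j]/2$. Then $1/4\le a_0<a_1<\dots<a_k$, and the following hold for $1\le j\le k$.*

1. *For $\ell_{\log}$, $\ a_j\ge\frac{a_{j-1}}{8K}\min\{n,a_{j-1}/\epsilon\}$. Consequently $a_j\ge cN_j(\epsilon)$, and if $n=\infty$ then $a_k\ge\frac14(32K\epsilon)^{1-2^k}$.*
2. *For $\ell_{\exp}$ and $n=\infty$, $\ a_1/2\ge1/(32K\epsilon)$ and $a_j/2\ge\exp(a_{j-1}/2)$.*

*Proof.* Each term of (1) is at most $\epsilon$. Here $K\mathcal R_0(w)=\psi(a_0)$, where $\psi(a):=2\ell(-a)+\ell(a)$ is convex with minimizer larger than $1/4$. The gap $\psi(1/4)-\min\psi$ exceeds $0.06$ for $\ell_{\log}$ and $0.013$ for $\ell_{\exp}$. Since $K\epsilon\le0.01$, it follows that $a_0\ge1/4$.

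Next, $K\mathcal R_j(w)=\int\ell(a_{j-1}-sa_j)\,d\sigma_m$. Apply Lemma 3.4 with $\delta=K\epsilon$ for $j=1,\dots,k$ in turn.

For $\ell_{\log}$, the bound $\ell(a/2)\ge a/2$ gives the recursion, and induction gives $a_j\ge cN_j$. When $n=\infty$, the quantity $a_j/(8K\epsilon)$ is at least squared at each level, which gives the explicit bound.

For $\ell_{\exp}$, the lemma gives $a_j/2\ge e^{a_{j-1}/2}/(32K\epsilon)$, and $32K\epsilon\le1$. ∎

Appendix B combines these lemmas into Theorem 3.1. The same argument covers a product distribution.

**Corollary 3.6.** *Let the coordinates of $x\in\mathbb R^d$ be independent, each zero with probability $1/2$ and otherwise uniform on $[-d^{-1/2},d^{-1/2}]$. Let $y$ be the sign of the last nonzero coordinate, with $y=1$ if $x=0$. Then for $\ell_{\log}$, $\ \mathcal E(w_t)=\Theta\big(T^{-1/(2^{d+1}-1)}\big)$ as $T\to\infty$.*

## 4 Parameter convergence

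Denote the rates from Theorem 3.1 with $n=\infty$ by

$$\epsilon_T:=T^{-1/(2^{k+1}-1)}\quad(\ell_{\log}),\qquad\epsilon_T:=1/\ln^{(k-1)}T\quad(\ell_{\exp}).$$

Strong convexity alone bounds the offset error by $O(\sqrt{\epsilon_T})$. The correct order is $\epsilon_T$.

**Theorem 4.1.** *Let $k\ge2$ and $T\to\infty$.*

1. ***(General case.)*** *For every $\mu\in\mathcal P(k,\gamma,B)$,*
$$|\Pi_Sw_t-\bar v|\le\frac{\mathcal E(w_t)+\sqrt{2/T}}\lambda=O(\epsilon_T).$$

2. ***(The chain.)*** *On $\mu_{k,\infty}$, the offset error is $\Theta(\epsilon_T)$, and $w_t$ misclassifies a $\Theta(\epsilon_T)$ fraction of the first segment. Moreover $w_t/|w_t|\to e_k$, and the distance from $w_t$ to any fixed ray tends to infinity. For $\ell_{\log}$,*
$$w_t[j]=\Theta\big(T^{(2^j-1)/(2^{k+1}-1)}\big)\qquad(0\le j\le k).$$

The proof runs Lemma 3.5 backwards. The upper bound on $|w_t|$ forces $w_t[1]=O(1/\epsilon_T)$, so the first segment keeps pulling on the offset with force $\Omega(\epsilon_T)$.

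One consequence is that discarding data helps. Run logistic gradient descent on the chain of size $n$. By Theorem 3.1, after time $O(n^{2k+1})$ the excess risk is at most $4k/n$, so only $O(1)$ grid points on the segments are misclassified. The misclassified part of each full segment is an interval, so it has measure $O(1/n)$. Choosing $n$ of order $T^{1/(2k+1)}$ gives error $O(T^{-1/(2k+1)})$ on the segments. Training on the full distribution gives only $\Theta(T^{-1/(2^{k+1}-1)})$.

## 5 Query complexity

Fix $p\ge1$. A *query* at $w$ returns the exact value of $\mathcal R$ and of all its derivatives up to order $p$. An algorithm chooses its queries deterministically and adaptively, and its output counts as its last query. This model covers arbitrary step sizes, line searches, momentum and Newton's method.

**Theorem 5.1.** *Let $k\ge2$, $d=k+2$ and $\epsilon\le1/(200K)$. Let $Q$ be the least number of queries with which an algorithm reaches excess risk $\epsilon$ on every $\mu\in\mathcal P(k,1/5,2)$ in $\mathbb R^d$. With $c,C>0$ depending only on $p$,*

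$$\begin{aligned}
Q\ln(2Q)&\ge c\,2^k\ln\frac1{K\epsilon},& Q&\le Cd\,2^k\ln\frac K\epsilon&&(\ell_{\log}),\\
Q\ln(2Q)&\ge c\,\exp^{(k-2)}\Big(\frac1{64K\epsilon}\Big),& Q&\le Cd\,\exp^{(k-2)}\Big(\frac{CK}\epsilon\Big)&&(\ell_{\exp}).
\end{aligned}$$

In particular, logistic accuracy of order $1/d$ already costs $\Omega(2^d/d)$ queries. The lower bounds use continuous distributions, and randomized algorithms are not covered.

The upper bounds come from the center of gravity method. For the lower bounds, the chain is mixed with a planar distribution $\nu$ that shares its top coordinate. The chain forces that coordinate to be huge. A huge coordinate has small risk on $\nu$ only if the separator of $\nu$ has been located very accurately, and this takes many queries.

**Lemma 5.2.** *Fix either loss and an algorithm making $q$ queries in $\mathbb R^2$. There are a distribution $\nu$ on the unit disc and a $\theta\in[-1,1]$ such that*

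$$\nu\{z:z[1]-\theta z[2]\le\delta\}\le6\delta\qquad\text{for all }\delta\ge0,$$

*and the output $w$ on $\nu$ has either $\mathcal R_\nu(w)>1$ or $w[1]\le(2q)^{Cq}$.*

The two losses need different adversaries. Their main devices follow, and Appendix D completes both.

### 5.1 Hiding the separator: logistic loss

Draw $s\in[-1,1]$ from a density $f$, and let $z=\operatorname{sign}(s-\theta)\cdot(s,1)/2$. Put $\xi_w(s):=(w[1]s+w[2])/2$. Since $\ell_{\log}(-r)=\ell_{\log}(r)-r$,

$$\mathcal R_\nu(w)=\int_{-1}^1\ell_{\log}(\xi_w)f-\int_\theta^1\xi_wf.\tag{4}$$

Past queries see only finitely many linear functionals of $f$, together with the integrals of $f$ against affine functions on $[\theta,1]$. The adversary will move $\theta$ and adjust $f$ to preserve all of them.

For affine $\varphi$, write $\|\varphi\|_{\theta,\Delta}:=\max_{|s-\theta|\le\Delta}|\varphi(s)|$. Let $\kappa$ be the least $L^1[-1,1]$ distance from $\varphi1_{s>0}$ to the affine functions, over affine $\varphi$ with $\|\varphi\|_{0,1}=1$. Then $\kappa\le1$, and $\kappa>0$ by compactness. Call $\theta$ *$\Delta$-free* for a subspace $V\subset L^1[-1,1]$ if $[\theta-\Delta,\theta+\Delta]\subseteq[-1,1]$ and

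$$\|\varphi1_{s>\theta}+v\|_1\ge\kappa\Delta\|\varphi\|_{\theta,\Delta}\qquad\text{for all affine }\varphi\text{ and all }v\in V.$$

**Lemma 5.3.**

1. *Suppose $\dim V<D$. Among the midpoints of any $D$ disjoint open subintervals of $[-1,1]$ of length $2\Delta$, one is $\Delta$-free for $V$.*
2. *Suppose $\theta$ is $\Delta$-free for $V$, $\ 0\le f\le1$, and $|\theta'-\theta|\le\rho\le\kappa\Delta/2$. Then there is a $g$ with $\|g\|_\infty\le2\rho/(\kappa\Delta)$ such that, for all $v\in V$ and all affine $\varphi$,*
$$\int_{-1}^1gv=0\qquad\text{and}\qquad\int_{\theta'}^1\varphi\,(f+g)=\int_\theta^1\varphi f.$$

*Proof.* For part 1, suppose no midpoint $\theta_l$ is free. Then there are $\phi_l=\varphi_l1_{s>\theta_l}$ with $\Delta\|\varphi_l\|_{\theta_l,\Delta}=1$, and $v_l\in V$ with $\|\phi_l+v_l\|_1<\kappa$. Since $\dim V<D$, some coefficients with $\sum_l|c_l|=1$ satisfy $\sum_lc_lv_l=0$. Hence $\|\sum_lc_l\phi_l\|_1<\kappa$.

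On the $l$th interval, every other $\phi_{l'}$ is affine. By rescaling the definition of $\kappa$, this interval contributes at least $\kappa|c_l|$ to the norm. Summing over $l$ gives a contradiction.

For part 2, freeness and the triangle inequality give

$$\|\varphi1_{s>\theta'}+v\|_1\ge(\kappa\Delta-\rho)\|\varphi\|_{\theta,\Delta}\ge\tfrac12\kappa\Delta\|\varphi\|_{\theta,\Delta}.$$

The linear functional $\varphi1_{s>\theta'}+v\mapsto\int_\theta^{\theta'}\varphi f$ is therefore well defined, with norm at most $2\rho/(\kappa\Delta)$. The Hahn–Banach theorem extends it to $L^1$ with the same norm. Let $g\in L^\infty$ represent the extension. ∎

### 5.2 Hiding the separator: exponential loss

Identity (4) is not available for $\ell_{\exp}$. Instead, the risk is a Laplace transform, and zeros of a Laplace transform can be placed at will.

Given a bounded set $P$, points $w^1,\dots,w^r$ and shifts $\zeta^1,\dots,\zeta^r$, define

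$$g:=\sum_{J\subseteq\{1,\dots,r\}}\Big(\prod_{l\in J}\big(-e^{\langle w^l,\zeta^l\rangle}\big)\Big)\,1_{P+\sum_{l\in J}\zeta^l}.\tag{5}$$

Expanding the product shows that

$$\int e^{-\langle w,z\rangle}g(z)\,dz=\Big(\int_Pe^{-\langle w,z\rangle}dz\Big)\prod_{l=1}^r\big(1-e^{\langle w^l-w,\zeta^l\rangle}\big).\tag{6}$$

If a point is listed $p+1$ times, then (6) vanishes there together with its derivatives up to order $p$. If every $\langle w^l,\zeta^l\rangle\le0$, all coefficients in (5) have magnitude at most $1$, however large the queries are. The adversary can thus add mass on a new set $P$ unnoticed, provided the other translates land where it already has mass.

## 6 Related work

The starting point is Ji and Telgarsky (2018). Their decomposition is the finite, depth-one case of Section 2, and their comparison argument is the basis of the upper bound in Theorem 3.1. Sharper directional rates for finite separable data appear in Soudry et al. (2018) and Ji and Telgarsky (2021). Large or growing steps give much faster risk convergence (Wu et al., 2024; Kale et al., 2026; Gong and Li, 2026; Musat and Boumal, 2026). These results assume a hard margin. Theorem 5.1 limits what any deterministic step size rule can do without one.

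Soft margins along a single direction are used by Frei et al. (2021). The exponent $1/3$ at depth one has been observed for softmax models (Liu et al., 2026), and is not claimed as new.

For arbitrary distributions, Telgarsky et al. (2015) prove that the predicted probabilities converge along every minimizing sequence. Dudík et al. (2022) describe minimizers at infinity by several ordered directions and a finite part, and show that all $d$ directions can be needed. Their example $e^{-x_1}+e^{-x_2+x_1^2/2}$ has quadratically separated speeds. The qualitative picture in Section 2 belongs to that line of work. The contributions here are the tight rates, their dependence on the sample size, the separation of the two losses, and the query bounds.

The procedure behind Theorem 2.2 is a form of facial reduction (Borwein and Wolkowicz, 1981). Repeated squaring is familiar from Khachiyan's semidefinite example (see Pataki and Touzov, 2024) and from the error bounds of Sturm (2000). Mukherjee et al. (2013) derive slow convergence of AdaBoost from large near-minimizers.

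The bisection scheme of Section 5 follows the resisting oracles of Nemirovski and Yudin (1983), whose hard functions are not risks of this kind. Oracle lower bounds for logistic regression (Ouyang and Squires, 2021) and for linear separability (Kornowski and Shamir, 2025) use a dimension at least as large as the number of queries. In Theorem 5.1, the number of queries is at least exponential in the dimension. Lemma 5.3 adapts the standard dimension argument for widths (Pinkus, 1985), and (5) is an annihilating filter as in Prony's method.

## A Omitted proofs from Section 2

**Proof of Theorem 2.2.** For part 1, start with $U=\mathbb R^d$. Suppose a unit vector $u\in U$ has $\langle u,z\rangle\ge0$ for $\mu$-almost every $z\in U$, with strict inequality on a subset of $U$ of positive measure. Then record $u$, replace $U$ by $U\cap u^\perp$, and repeat. This stops after $k\le d$ rounds. Name the recorded vectors $u_k,\dots,u_1$, in that order. The final $U$ is $Z_0$, and $\langle u_j,z\rangle>0$ almost everywhere on $Z_j$.

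A one-dimensional marginal of a log-concave distribution is either a point mass or has a log-concave, hence bounded, density (Borell, 1974). In both cases it gives $(0,\delta]$ mass $O(\delta)$. This supplies $\gamma$.

Define $S$ as in part 2. By the stopping rule, each nonzero $v\in S$ has $\langle v,z\rangle<0$ on a subset of $Z_0$ of positive measure. Hence $\mathcal R_0(rv)\to\infty$ as $r\to\infty$, and the convex function $\mathcal R_0$ attains its minimum on $S$. Since $\mathcal R_0=\mathcal R_0\circ\Pi_S$, this supplies $B$.

For part 2, projecting the given minimizer onto $S$ yields $\bar v$. The Hessian of $\mathcal R_0$ is positive definite on $S$, so $\bar v$ is unique. A finite convex function with a unique minimizer has compact sublevel sets, which gives $\lambda>0$.

Finally, $\mathcal R\ge\mathcal R_0(\bar v)$, and dominated convergence gives

$$\lim_{r_1\to\infty}\cdots\lim_{r_k\to\infty}\mathcal R\Big(\bar v+\sum_jr_ju_j\Big)=\mathcal R_0(\bar v).$$

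Thus $\inf\mathcal R=\mathcal R_0(\bar v)$, which is (1). ∎

## B Omitted proofs from Section 3

**Proof of Lemma 3.2.** Write $g_i:=\nabla\mathcal R(w_i)$, and suppose $\mathcal R(w_i)\le1$ and $g_i\ne0$. The function $\phi(\eta):=\mathcal R(w_i-\eta g_i)$ has $\phi'(0)=-|g_i|^2$ and $\phi''\le\phi|g_i|^2$. As long as $\phi$ stays at most $1$,

$$\phi(\eta)\le\phi(0)-\eta(1-\eta/2)|g_i|^2.$$

So $\phi$ cannot return to $1$ on $(0,1]$. By induction, for all $i$,

$$\eta_i|g_i|^2\le2\big(\mathcal R(w_i)-\mathcal R(w_{i+1})\big).\tag{7}$$

Convexity and (7) give $|w_{i+1}-w|^2\le|w_i-w|^2+2\eta_i(\mathcal R(w)-\mathcal R(w_{i+1}))$. Summing, and using $\mathcal R(w_{i+1})\ge\mathcal R(w_t)$, proves (2). The first part of (3) follows from Cauchy–Schwarz and (7).

Lastly, $g_{i+1}=(I-\eta_iH_i)g_i$, where the average Hessian $H_i$ along the step satisfies $0\preceq H_i\preceq I$. Hence $|g_i|$ is nonincreasing, and $T|g_t|^2\le\sum_{i<t}\eta_i|g_i|^2\le2$. ∎

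**Proof of Lemma 3.3.** Let $\Lambda(b):=\int_{-\infty}^b\ell$ and $\epsilon':=\epsilon/(2k)$. Define

$$b_0:=B+1,\qquad r_j:=\frac1\gamma\min\Big\{nb_{j-1},\frac{\Lambda(b_{j-1})}{\epsilon'}\Big\},\qquad b_j:=b_{j-1}+r_j,$$

and set $w:=\bar v+\sum_jr_ju_j$. Then $|w|\le b_k$ and $\mathcal R_0(w)=\mathcal R_0(\bar v)$.

On $Z_j$ the loss is at most $F(\langle u_j,z\rangle)$, where $F(s):=\ell(b_{j-1}-r_js)$. Suppose $\langle u_j,z\rangle\ge\delta_0\ge0$ almost everywhere on $Z_j$. Fubini's theorem and the soft margin then give

$$\mathcal R_j(w)\le\int_{\delta_0}^\infty-F'(\delta)\,\frac\delta\gamma\,d\delta=\frac{\delta_0F(\delta_0)}\gamma+\frac{\Lambda(b_{j-1}-r_j\delta_0)}{\gamma r_j}.$$

If the second term attains the minimum defining $r_j$, take $\delta_0=0$ to get $\mathcal R_j(w)\le\epsilon'$. Otherwise $n$ is finite. Every atom has mass at least $1/n$, so the soft margin permits $\delta_0=\gamma/n$. This gives $\mathcal R_j(w)\le(\ell(0)+\Lambda(0))/n\le2/n\le2\epsilon'$. By (1), $\mathcal E(w)\le\epsilon$.

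For $\ell_{\log}$ and $b\ge1$, $\ \Lambda(b)\le1+b+b^2/2\le3b^2$. Hence

$$b_j\le\frac{8k}\gamma\,b_{j-1}\min\{n,b_{j-1}/\epsilon\}.$$

Induction gives $b_k\le CN_k(\epsilon)$. With $G:=8k/(\gamma\epsilon)$, the same recursion gives $Gb_j\le(Gb_{j-1})^2$, and so $b_k\le(Gb_0)^{2^k}$.

For $\ell_{\exp}$, put $G:=2/(\gamma\epsilon')$, $\ \beta_0:=b_0$ and $\beta_j:=Ge^{\beta_{j-1}}$. Then $b_j\le\beta_j$. For $j\ge2$, $\ G\le\beta_{j-1}$, and therefore

$$2\beta_j\le2\beta_{j-1}e^{\beta_{j-1}}\le e^{2\beta_{j-1}}.$$

Thus $b_k\le\exp^{(k-1)}(2\beta_1)$, which is the stated bound. ∎

**Proof of Theorem 3.1.** For the upper bound, take $w$ from Lemma 3.3 with accuracy $\epsilon/2$. By (2), $\mathcal E(w_t)\le\epsilon$ once $T\ge|w|^2/\epsilon$. For $\ell_{\log}$, use $N_k(\epsilon/2)\le2^{2^k}N_k(\epsilon)$. For $\ell_{\exp}$, use $(\exp^{(j)}x)^3\le\exp^{(j)}(3x)$, which holds for $j,x\ge1$ by induction on $j$.

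For the lower bound with $\ell_{\exp}$, (3) with $t_0=0$ gives $2T\ge|w_t|^2$. Lemma 3.5 gives $|w_t|\ge4\exp^{(k-1)}(1/(32K\epsilon))$, and the claim follows.

For the lower bound with $\ell_{\log}$, write $N:=N_k(\epsilon)$. Lemma 3.5 gives $|w_t|\ge c_1N$. For $1\le A\le1/\epsilon$, Lemma 3.3 gives a $w$ with $\mathcal E(w)\le A\epsilon$ and

$$|w|\le C_1N_k(A\epsilon)\le C_1N/A.$$

The last step holds because the first factor of $N_k(\epsilon)$ is $1/\epsilon$. Fix $A:=\max\{1,8C_1/c_1\}$, and let $\epsilon\le\min\{1/A,c_1/4\}$, so that $c_1N\ge4$.

Let $t_0\le t$ be the first index with $\mathcal E(w_{t_0})\le A\epsilon$. Any earlier iterate has norm at most $2|w|$ by Lemma 3.2, and every step has length at most $1$. Hence $|w_{t_0}|\le2|w|+1\le c_1N/2$. By (3),

$$(c_1N/2)^2\le|w_t-w_{t_0}|^2\le2TA\epsilon.\qquad∎$$

**Proof of Corollary 3.6.** The distribution lies in $\mathcal P(d,d^{-1/2},0)$ with $u_j=e_j$, which gives the upper bound. The lower bound just proved used the chain only through the inequality $|w_t|\ge c_1N_k(\epsilon)$. It suffices to establish that inequality here, with $k=d$ and $n=\infty$.

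Suppose $\mathcal E(w)\le\epsilon$ with $\epsilon$ small, and put $a_j:=w[j]/\sqrt d$. With probability $2^{-d}$, only the first feature is nonzero. Since $\ell(1+r)\le e\,\ell(r)$, this gives $\int\ell(1-sa_1)\,d\sigma_\infty\le e2^d\epsilon$. By Lemma 3.4, $a_1\ge c/\epsilon$.

For $j\ge2$, with probability $2^{-d-2}$ exactly the features $j-1$ and $j$ are nonzero and $z[j-1]\le-1/(2\sqrt d)$. Given $a_{j-1}>0$, this gives $\int\ell(a_{j-1}/2-sa_j)\,d\sigma_\infty\le2^{d+2}\epsilon$. By Lemma 3.4, $a_j\ge ca_{j-1}^2/\epsilon$. Induction finishes the proof. ∎

## C Omitted proofs from Section 4

**Proof of Theorem 4.1.** The point $\Pi_Sw_t$ lies in the $1$-sublevel set of $\mathcal R_0$. Strong convexity, the bound $|\nabla\mathcal R_j|\le\mathcal R_j$, (1) and (3) give

$$\lambda|\Pi_Sw_t-\bar v|\le|\nabla\mathcal R_0(w_t)|\le|\nabla\mathcal R(w_t)|+\sum_{j\ge1}\mathcal R_j(w_t)\le\sqrt{2/T}+\mathcal E(w_t).$$

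Since $T^{-1/2}=o(\epsilon_T)$, part 1 follows from Theorem 3.1.

On the chain, $\epsilon:=\mathcal E(w_t)=\Theta(\epsilon_T)$ by Theorem 3.1. Put $a_j:=w_t[j]/2$. By Lemma 3.2, $|w_t|$ is at most twice the norm bound of Lemma 3.3 at accuracy $\epsilon$. Now apply Lemma 3.5.

- For $\ell_{\log}$, $\ a_k=O(\epsilon^{1-2^k})$ and $a_{j-1}^2\le8K\epsilon a_j$. Downward induction gives $a_j=O(\epsilon^{1-2^j})$, matching the lower bound in Lemma 3.5.
- For $\ell_{\exp}$, $\ \exp^{(k-1)}(a_1/2)\le a_k/2\le\exp^{(k-1)}(C/\epsilon)$.

In both cases $a_1=\Theta(1/\epsilon)$ and $a_0=\Theta(1)$. The misclassified fraction of the first segment is therefore $a_0/a_1=\Theta(\epsilon)$.

Differentiating along $e_0$,

$$\partial_0\mathcal R(w_t)-\partial_0\mathcal R_0(w_t)=\frac1{2K}\int_0^1\ell'(a_0-sa_1)\,ds\ge\frac{a_0}{4Ka_1}=\Omega(\epsilon).$$

By (3), $\partial_0\mathcal R(w_t)=o(\epsilon)$, so $|\nabla\mathcal R_0(w_t)|=\Omega(\epsilon)$. Since $\nabla\mathcal R_0$ is $1$-Lipschitz on the $1$-sublevel set and vanishes at $\bar v$, the offset error is $\Omega(\epsilon)$.

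Finally, Lemma 3.5 shows that $a_j/a_{j-1}\to\infty$ for each $j\ge1$. Hence $w_t/|w_t|\to e_k$, so $w_t$ leaves every ray with another direction. It also leaves every ray with direction $e_k$, because $a_{k-1}\to\infty$. ∎

## D Omitted proofs from Section 5

In both proofs of Lemma 5.2, the adversary sees a query, changes the distribution without affecting earlier answers, and then answers using the new distribution. Since the algorithm is deterministic, running it on the final distribution reproduces the same transcript.

### D.1 Logistic loss

**Proof of Lemma 5.2 for $\ell_{\log}$.** Let $V_i$ be spanned by the constant $1$ and the functions $s\mapsto\partial_w^\alpha\ell(\xi_w(s))$, where $|\alpha|\le p$ and $w$ ranges over the first $i$ queries. Then $\dim V_i<D:=(p+1)^2q+2$. Set

$$\Delta_i:=\Big(\frac\kappa{16qD}\Big)^i,\qquad\rho_i:=\frac{\kappa\Delta_i}{8q}=2D\Delta_{i+1}.$$

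After $i$ queries, the adversary holds a probability density $f_i$ and a threshold $\theta_i$ with the following properties.

- The pair $(f_i,\theta_i)$ agrees with all answers so far.
- $|f_i-1/2|\le i/(4q)$.
- $\theta_i$ is $\Delta_i$-free for $V_i$.

These hold initially with $f_0=1/2$ and $\theta_0=0$, by the definition of $\kappa$.

Let $w$ be query $i+1$. Choose one of the intervals $(\theta_i-\rho_i,\theta_i)$ and $(\theta_i,\theta_i+\rho_i)$ that does not contain $\tau:=-w[2]/w[1]$; either will do if $w[1]=0$. Split it into $D$ equal pieces. By Lemma 5.3(1), some midpoint $\theta_{i+1}$ is $\Delta_{i+1}$-free for $V_{i+1}$.

Apply Lemma 5.3(2) with $V_i$ to move from $\theta_i$ to $\theta_{i+1}$. It gives a $g$ with $\|g\|_\infty\le1/(4q)$. Set $f_{i+1}:=f_i+g$, which integrates to one because $1\in V_i$. By (4), the first $i$ answers are unchanged, so all three properties persist.

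Let $\nu$ be given by $f_q$ and $\theta:=\theta_q$. Since $z[1]-\theta z[2]=|s-\theta|/2$ and $f_q\le3/4$, the margin condition holds.

Suppose the last query has $w[1]>0$. Its root $\tau$ is at distance at least $\Delta_q$ from $\theta$. Every $s$ between $\theta$ and $\tau$ is misclassified, with loss at least $w[1]|s-\tau|/2$. Integrating over those $s$ within $\Delta_q$ of $\theta$, and using $f_q\ge1/4$,

$$\mathcal R_\nu(w)\ge w[1]\Delta_q^2/16.$$

So $\mathcal R_\nu(w)\le1$ forces $w[1]\le16\Delta_q^{-2}\le(2q)^{Cq}$. ∎

### D.2 Exponential loss

**Proof of Lemma 5.2 for $\ell_{\exp}$.** Write $h_\theta(z):=z[1]-\theta z[2]$, so that

$$\langle w,z\rangle=w[1]\,h_\theta(z)+(w[2]+\theta w[1])\,z[2].\tag{8}$$

Call $w$ *$\rho$-far* from $\theta$ if $|w[2]+\theta w[1]|\ge\rho|w[1]|$. With $D:=(p+1)q$, set

$$\rho_i:=(64qD)^{-i},\qquad\delta_i:=\frac{\rho_i}{32qD}=2\rho_{i+1},\qquad W_i:=\frac14-\frac i{8q},\qquad\beta_i:=2^{-(D+1)i}.$$

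The adversary takes $\theta_0=0$ and $\theta_{i+1}=\theta_i\pm\rho_{i+1}$, so that $|\theta_i|\le1$. Define the parallelograms

$$P_i:=\{z:\delta_i\le h_{\theta_i}(z)\le W_i,\ |z[2]|\le W_i\}.$$

They lie in the unit disc. After $i$ queries, the adversary holds a probability density $f_i$ with the following properties.

- It agrees with all answers so far, and all queries so far are $\rho_i$-far from $\theta_i$.
- $f_i\ge\beta_i$ on $P_i$.
- It vanishes outside $P_0\cup\dots\cup P_i$, and $h_{\theta_i}\ge\delta_i$ on this union.

Initially, $f_0$ is uniform on $P_0$, with a value between $8$ and $10$.

*Choosing the slope.* Given query $i+1$, pick the sign in $\theta_{i+1}$ so that this query is $\rho_{i+1}$-far from $\theta_{i+1}$. Earlier queries are also $\rho_{i+1}$-far, since $\rho_i\ge2\rho_{i+1}$. On all the parallelograms,

$$|h_{\theta_{i+1}}-h_{\theta_i}|\le\rho_{i+1}/4=\delta_i/8.\tag{9}$$

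Hence $h_{\theta_{i+1}}\ge\delta_{i+1}$ on $P_0\cup\dots\cup P_{i+1}$.

*Choosing the shifts.* List the origin and the first $i$ queries, each $p+1$ times, as $w^1,\dots,w^r$. Then $r\le D$, and each $w^l$ is $\rho_i$-far from $\theta_i$. Choose $\zeta^l$ with

$$h_{\theta_i}(\zeta^l)=2\delta_i,\qquad|\zeta^l[2]|=\frac{2\delta_i}{\rho_i}=\frac1{16qD},$$

and with the sign of $\zeta^l[2]$ opposite to that of $w^l[2]+\theta_iw^l[1]$. By (8), $\langle w^l,\zeta^l\rangle\le0$.

Let $z'$ be a point of $P_{i+1}$ plus the sum of a nonempty subset of the shifts. By (9),

$$\delta_i\le h_{\theta_i}(z')\le W_{i+1}+(2D+1)\delta_i\le W_i,\qquad|z'[2]|\le W_{i+1}+\frac1{16q}\le W_i.$$

Thus $z'\in P_i$.

*Updating the density.* Define $g$ by (5) with $P=P_{i+1}$, and set $f_{i+1}:=f_i+\beta_{i+1}g$. The terms with $J\ne\emptyset$ are supported in $P_i$, and together they change $f_i$ by at most $2^D\beta_{i+1}=\beta_i/2$. Hence $f_{i+1}\ge\beta_{i+1}1_{P_{i+1}}$ everywhere. By (6), the first $i$ answers are unchanged. So is the total mass, since the origin was listed. All three properties persist.

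*Conclusion.* Let $\nu$ have density $f_q$, and let $\theta:=\theta_q$. Then $f_q\le10+\sum_i\beta_i/2\le11$. On its support, $h_\theta>0$ and $|z[2]|\le1/4$. Therefore $\nu\{h_\theta\le\delta\}\le11\delta/2$.

Suppose the last query has $w[1]>0$. Consider the points with $\delta_q\le h_\theta(z)\le2\delta_q$ and $3/32\le|z[2]|\le1/8$, where $z[2]$ has the sign opposite to $w[2]+\theta w[1]$. They form a subset of $P_q$ with area $\delta_q/32$. On this subset, (8) and $\rho_q\ge32\delta_q$ give

$$-\langle w,z\rangle\ge w[1]\big(3\rho_q/32-2\delta_q\big)\ge w[1]\delta_q.$$

Hence $\mathcal R_\nu(w)\ge\beta_q\delta_qe^{w[1]\delta_q}/32$. So $\mathcal R_\nu(w)\le1$ forces

$$w[1]\le\frac1{\delta_q}\ln\frac{32}{\beta_q\delta_q}\le(2q)^{Cq}.\qquad∎$$

### D.3 Query complexity in general

**Proof of the lower bounds in Theorem 5.1.** Give $\mathbb R^d$ the basis $e_0,\dots,e_{k+1}$. Place a planar distribution $\nu$ in the coordinates $(k,k+1)$, and let $\mu:=\frac12\mu_{k,\infty}+\frac12\nu$. The chain is fixed, so an algorithm for $\mu$ induces one for $\nu$ with the same number of queries. Take $\nu$ and $\theta$ from Lemma 5.2 with $q=Q$.

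Set $u_j:=e_j$ for $j<k$ and $u_k:=(e_k-\theta e_{k+1})/\sqrt{1+\theta^2}$. The set $Z_k$ carries $\nu$ and the last segment, and

$$\mu\{z\in Z_k:\langle u_k,z\rangle\le\delta\}\le\frac12\Big(6+\frac2K\Big)\sqrt2\,\delta\le5\delta.$$

The lower levels are those of the chain, with half the mass. Thus $\mu\in\mathcal P(k,1/5,2)$.

By (1), $\mathcal E_\mu=\frac12\mathcal E_{\mu_{k,\infty}}+\frac12\mathcal R_\nu$. The output $w$ therefore has $\mathcal R_\nu(w)\le2\epsilon\le1$, so $w[k]\le(2Q)^{CQ}$. It also has excess risk at most $2\epsilon$ on the chain, so Lemma 3.5 gives

$$w[k]\ge\tfrac12(64K\epsilon)^{1-2^k}\quad(\ell_{\log}),\qquad w[k]\ge\exp^{(k-1)}\Big(\frac1{64K\epsilon}\Big)\quad(\ell_{\exp}).$$

Taking logarithms and using $K\epsilon\le1/200$ gives both bounds. ∎

**Proof of the upper bounds in Theorem 5.1.** Take $w$ from Lemma 3.3 with accuracy $\epsilon/2$ and $n=\infty$, and let $M$ be the explicit bound on its norm. Since $|\nabla\ln\mathcal R|\le1$ and $\mathcal R(w)\le3/2$, every point within $\epsilon/8$ of $w$ has excess risk at most $\epsilon$.

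Start with the ball of radius $M+1$ about the origin. Repeatedly query the centroid $x$ of the current body, and discard the points $w'$ with $\langle\nabla\mathcal R(x),w'-x\rangle>0$. These points have larger risk than $x$. If the gradient vanishes, then $x$ is optimal.

Any halfspace whose boundary passes through the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960). After $O(d\ln(8(M+1)/\epsilon))$ queries, some point within $\epsilon/8$ of $w$ has therefore been discarded. The best query so far then has excess risk at most $\epsilon$, and the algorithm outputs it. Substituting $M$ gives both bounds. ∎
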